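# Network Factors under Row Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factor network autoregression (FNAR) of Barigozzi, Cavaliere and Moramarco replaces the layers of a multilayer network by a few principal components, called network factors. The layers are built from bilateral flows by dividing each row by its total. We ask how many network factors there are after this division, if the flows have $r\ge2$ of them. When nodes differ continuously in their specialization, there are infinitely many, and all are pervasive. The number of scaled eigenvalues above a small threshold $\tau$ is asymptotic to $\kappa(\log 1/\tau)^\gamma$, with explicit $\kappa$ and $\gamma$; in the lognormal case, $\gamma=3(r-1)/2$. For a Gaussian multilayer autoregression observed over $T$ periods, the minimax cumulative loss is asymptotic to $\kappa(\log T)^\gamma$. An FNAR with a data-driven number of factors attains it, constant included, whereas any fixed number of factors gives a worst-case loss of order $T$. We also show how to recover $r$ from the normalized layers.

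## 1. Introduction

Network autoregressions rarely use raw data on links. The usual input is a matrix of shares, such as the fraction of a country's trade that takes place with each partner. With many types of links, these shares are computed separately for each type.

Let $\mathcal X_{ijk,t}\ge0$ be the flow between nodes $i,j\le N$ in layer $k\le m$ at time $t\le T$. The $k$-th weight matrix $W_{k,t}$ has entries
$$\mathcal W_{ijk,t}=N\,\frac{\mathcal X_{ijk,t}}{\sum_{l=1}^N\mathcal X_{ilk,t}},\tag{1.1}$$
and the multilayer network autoregression (NAR) is
$$y_{t+1}=\sum_{k=1}^m b_k\frac{W_{k,t}}N\,y_t+\rho y_t+\epsilon_{t+1}.\tag{1.2}$$
Barigozzi, Cavaliere and Moramarco (2025), henceforth BCM, assume that the $W_{k,t}$ are noisy linear combinations of finitely many network factors. Their FNAR uses estimates of these factors in place of the layers. BCM describe the normalization of row sums as involving no loss of generality, and they use (1.1) in their application.

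Whether rows sum to $N$ or to one is indeed immaterial. Dividing by the row totals is a different matter, because the divisor depends on both the node and the layer. Since flows add up across sources, a linear factor structure is most natural for the flows themselves. This leads to our question: *if the flows have $r$ network factors, how many do the weights have, and how many does the FNAR need?*

We give three results. First, the weights have infinitely many pervasive factors, and we count those above a threshold up to a factor $1+o_p(1)$. Second, $r$ can be estimated from the weights by diagonalizing node by node before averaging. Third, the induced factors cannot be discarded: the same count gives the number of factors that the FNAR needs and the minimax loss over all estimators.

Section 2 discusses earlier work. Sections 3 and 4 set out the model and the estimators, Section 5 gives the asymptotic theory, Section 6 works out an example, and Section 7 concludes. Proofs are in Appendices A and B.

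**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j$ for the $j$-th largest singular value, and $\preceq$ for the positive semidefinite order. Positive constants $c,C$ may change from line to line. The $m\times N^2$ matrix $\mathcal W_{(3)t}$ has the vectorized layers as its rows. "With high probability" means with probability tending to one.

## 2. Related literature

The NAR is due to Zhu et al. (2017). BCM's theory takes a finite factor structure of the weights as given. Our results do not contradict it, but identify a natural setting in which that premise fails. Kelejian and Prucha (2010) warn that row normalization changes the specification of a model with one network. Mlikota (2026) studies the factors that a network induces in $y_t$, whereas ours are factors across layers.

Other sources of misleading principal components include nonstationarity (Onatski and Wang, 2021), a latent ordering (Diaconis, Goel and Holmes, 2008), and curvature in compositional data (Aitchison, 1983). The present mechanism needs a three-way array, since rescaling the rows of a matrix preserves its rank.

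Approximating a smooth two-way structure by a growing number of factors is an established idea. The closest econometric work is Freeman and Weidner (2023), which draws on upper bounds for singular values such as those of Griebel and Harbrecht (2014). To show that the additional factors are necessary, we need a matching lower bound.

Eigenvalue counts given by a phase-space volume are classical (Widom, 1963, 1964), as is the localization argument that we use. For kernels close to our case $r=2$, see Widom (1966), Laptev, Schimmer and Takhtajan (2016), and Beckermann and Townsend (2017). Our kernel is multivariate and non-integrable, and it carries two different weights, so we prove the count directly. The lower bound adapts the real inversion of convolution transforms (Hirschman and Widder, 1955) to several variables. The minimax lower bound uses a Gaussian prior, following Pinsker (1980).

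## 3. Model

Fix $r\ge2$ and put $d:=r-1$. The flows are
$$\mathcal X_{ijk,t}=\eta_{ijk,t}\,u_k'F_{ij,t}.\tag{3.1}$$
Here $u_k\in(0,\infty)^r$ contains the loadings, $F_{ij,t}\in[0,\infty)^r$ contains the $(i,j)$ entries of the $r$ network factors, $F_{ii,t}=0$, and $\eta_{ijk,t}\ge0$ is noise with mean one. This is a network factor model with idiosyncratic term $(\eta_{ijk,t}-1)u_k'F_{ij,t}$.

The *strengths* of node $i$ are $s_{it}:=N^{-1}\sum_jF_{ij,t}$, assumed positive. Let $\bar F_{ij,t}$ be $F_{ij,t}$ divided entrywise by $s_{it}$. Define the *profiles* of layers and nodes by
$$x_k:=\Big(\log\frac{u_{kh}}{u_{kr}}\Big)_{h\le d},\qquad z_{it}:=\Big(\log\frac{s_{it,r}}{s_{it,h}}\Big)_{h\le d}.$$
For $w\in\mathbb R^d$, set $w_r:=0$ and $p_h(w):=e^{w_h}/\sum_{l=1}^re^{w_l}$, $h=1,\dots,r$. Without noise, the weights (1.1) are
$$\bar{\mathcal W}_{ijk,t}=\frac{u_k'F_{ij,t}}{u_k's_{it}}=p(x_k-z_{it})'\bar F_{ij,t}.\tag{3.2}$$

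Normalization thus makes the loadings node specific. In (1.2), node $i$ responds to the $r$ normalized factors with coefficients $\sum_kb_k\,p(x_k-z_{it})$. An FNAR has the same coefficients at all nodes, so it must represent this variation through additional factors.

**Proposition 3.1 (Rank after normalization).** *Suppose that, for each $(i,t)$, the vectors $F_{ij,t}$, $j\le N$, span $\mathbb R^r$, and that the $z_{it}$ take exactly $K$ distinct values. Then, for Lebesgue-almost all loadings, the $m\times N^2T$ matrix of weights (3.2) has rank $\min\{m,\,1+K(r-1)\}$.*

For $m>r$, the number of factors is therefore generically preserved only when all nodes have the same profile. Each further profile adds $r-1$ factors.

One could instead impose the factor structure directly on the weights. For undirected flows, such as the imports plus exports used by BCM, the exact version of that assumption is very restrictive. The next result does not use (3.1), and we drop the index $t$.

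**Proposition 3.2 (Undirected flows).** *Let $N\ge3$, and let the flows be symmetric in $(i,j)$, zero on the diagonal and positive off it. Suppose that no two nodes have row totals proportional across layers. Suppose also that $W_k=\sum_{h}a_{kh}G_h$ for some matrices $G_h$, and that no nonzero cubic form vanishes at all the vectors $a_k$. Then all layers are column rescalings of one matrix, and every layer is singular.*

## 4. Estimation

**Network factors.** Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ and $\widehat v_1,\widehat v_2,\dots$ be the eigenvalues and orthonormal eigenvectors of
$$\widehat\Gamma:=\frac1{mN^2T}\sum_{t=1}^T\mathcal W_{(3)t}\mathcal W_{(3)t}'.$$
BCM's $j$-th estimated factor is $(m\widehat\lambda_j)^{-1/2}\sum_k\widehat v_{jk}W_{k,t}$. On this scale, a factor is pervasive if $\widehat\lambda_j$ stays away from zero. Put $\widehat{\mathcal N}(\tau):=\#\{j:\widehat\lambda_j>\tau\}$.

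**FNAR coefficients.** Let $A_t(b):=N^{-1}\sum_kb_kW_{k,t}$. Fitting an FNAR with $J$ factors by least squares amounts to fitting (1.2) with $b$ restricted to the span of $\widehat v_1,\dots,\widehat v_J$. Call the result $\widehat b_J$. We propose
$$\widehat J:=\widehat{\mathcal N}\big(T^{-1}\log T\big).$$
An estimator $\widetilde b$ is judged by its cumulative squared error for the conditional mean,
$$\mathcal L(\widetilde b,b):=\sum_{t=1}^T\|A_t(\widetilde b-b)y_t\|^2.$$

**Number of factors in the flows.** Let $\mathbb W_{it}$ be the $m\times N$ matrix with $(k,j)$ entry $(mN)^{-1/2}\mathcal W_{ijk,t}$. Then $\widehat\Gamma$ is the average of the matrices $\mathbb W_{it}\mathbb W_{it}'$. To estimate $r$, we average their eigenvalues instead:
$$\widetilde\lambda_j:=\frac1{NT}\sum_{i,t}\sigma_j^2(\mathbb W_{it}),\qquad \widehat r(\tau):=\#\{j:\widetilde\lambda_j>\tau\}.$$

## 5. Theory

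### 5.1 Assumptions

**Assumption 1 (Profiles).**

(i) The $x_k$ are i.i.d. with density $f$. For each $t$, the $z_{it}$, $i\le N$, are i.i.d. with density $g$. The two arrays are independent.

(ii) The densities are continuous and positive. For some $a>0$, as $\|x\|\to\infty$,
$$-\log f(x)=V_f(x)+o(\|x\|^a),\qquad-\log g(x)=V_g(x)+o(\|x\|^a),$$
where $V_f,V_g$ are continuous, positive away from zero, and positively homogeneous of degree $a$.

**Assumption 2 (Network factors).** With high probability, for all $i,t$,
$$N^{-1}\sum_j\bar F_{ij,t}\bar F_{ij,t}'\succeq cI_r,\qquad N^{-1}\sum_j\|\bar F_{ij,t}\|^4\le C.$$

**Assumption 3 (Idiosyncratic component).** Given the loadings and factors, $\eta_{ijk,t}\in[0,C]$ has mean one and, for each $t$, the pairs $(\eta_{ijk,t},\eta_{jik,t})$, $i<j$, $k\le m$, are independent. Moreover, $\log(mT)/N\to0$.

Assumption 2 says that the factors link each node to different mixes of partners, and that no few partners dominate. Assumption 3 allows missing links and symmetric noise. Dependence over time is unrestricted, so the networks may be constant. A row total vanishes only on an event of vanishing probability, on which (1.1) may be defined arbitrarily.

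The last assumption is used only in Theorem 5.3.

**Assumption 4 (Dynamics).** Equation (1.2) holds for $t=1,\dots,T$, with $y_1=\epsilon_1$. The $\epsilon_t$ are i.i.d. standard Gaussian vectors, independent of the networks. The coefficient $\rho$ is known, and $b\in\mathcal B:=\{b:m\|b\|^2\le B^2\}$, where $B>0$ and $|\rho|+B<1$.

The set $\mathcal B$ describes effects spread over many layers. It contains all $b$ with $\max_k|b_k|\le B/m$, and its elements satisfy $\sum_k|b_k|\le B$.

### 5.2 Population eigenvalues

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of the integral operator from $L^2(g;\mathbb R^r)$ to $L^2(f)$ with kernel $p(x-z)'$. Put $\mathcal N(\tau):=\#\{j:\lambda_j>\tau\}$ and
$$\gamma:=d\Big(1+\frac1a\Big),\qquad \kappa:=\binom{2d}{d}\frac{\int_{\mathbb R^d}e^{-V_f(x)-V_g(x)}\,dx}{(2\pi)^{2d}\,\Gamma(1+\gamma)}.\tag{5.1}$$

**Proposition 5.1 (Eigenvalue count).** *Under Assumption 1(ii), $\mathcal N(\tau)\sim\kappa(\log1/\tau)^\gamma$ as $\tau\to0$. In particular, $\lambda_j>0$ for all $j$, and $-\log\lambda_j\sim(j/\kappa)^{1/\gamma}$.*

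If loadings and strengths are lognormal, the profiles are Gaussian. With covariance matrices $\Sigma_x$ and $\Sigma_z$, we obtain
$$\gamma=\frac{3d}2,\qquad\kappa=\binom{2d}d\frac{\det(\Sigma_x^{-1}+\Sigma_z^{-1})^{-1/2}}{(2\pi)^{3d/2}\,\Gamma(1+3d/2)}.$$
The constant is large only if both the layers and the nodes are heterogeneous.

### 5.3 Asymptotic properties of the estimators

**Theorem 5.1 (Number of factors in the weights).** *Under Assumptions 1–3, as $m,N\to\infty$, with $T$ fixed or growing:*

*(i) there is $c>0$ such that, for every fixed $j$, $\widehat\lambda_j\ge c\lambda_j>0$ with high probability;*

*(ii) if $\tau\to0$ and $\tau\min(m,N)\to\infty$, then*
$$\frac{\widehat{\mathcal N}(\tau)}{(\log1/\tau)^\gamma}\overset p\to\kappa.$$

BCM's Assumptions 1–4 imply that all but finitely many of the $\widehat\lambda_j$ tend to zero (their Lemma E.6). By part (i), these assumptions fail here for every finite number of factors. Moreover, $\widehat\lambda_j/\widehat\lambda_{j+1}=O_p(1)$ for each fixed $j$, so the diverging gap behind the eigenvalue ratio criterion is absent.

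**Theorem 5.2 (Number of factors in the flows).** *Under Assumptions 1–3, if $\tau\to0$ and $\tau\min(m,\sqrt N)\to\infty$, then $\widehat r(\tau)=r$ with high probability.*

In the next theorem, $P_b$ denotes probability conditional on the networks, and $J^*:=\kappa(\log T)^\gamma$.

**Theorem 5.3 (Number of factors in the FNAR).** *Let Assumptions 1–4 hold, with $T\to\infty$ and $T=O(\min(m,N))$. For every $\delta\in(0,1)$:*

*(i) $\widehat J/J^*\overset p\to1$ and*
$$\sup_{b\in\mathcal B}P_b\big\{\mathcal L(\widehat b_{\widehat J},b)>(1+\delta)J^*\big\}\overset p\to0;$$

*(ii) with the infimum taken over all estimators,*
$$\inf_{\widetilde b}\sup_{b\in\mathcal B}P_b\big\{\mathcal L(\widetilde b,b)>(1-\delta)J^*\big\}\overset p\to1;$$

*(iii) there is $\delta'>0$ such that, for any sequence $J\le(1-\delta)J^*$,*
$$\sup_{b\in\mathcal B}P_b\big\{\mathcal L(\widehat b_J,b)\ge T^{\delta'}\big\}\overset p\to1.$$
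*For fixed $J$, the bound $T^{\delta'}$ can be replaced by $c\lambda_{J+1}T$.*

We add three remarks. First, the FNAR with $\widehat J$ factors is asymptotically minimax, including the constant, without knowledge of $r$, $f$, $g$ or $B$.

Second, ignoring the networks altogether gives $\mathcal L(0,b)=O_p(T)$. An FNAR with any fixed number of factors, including the true $r$, has a worst-case loss of the same order.

Third, the condition $T=O(\min(m,N))$ is implied by the conditions $T/N\to0$ and $N/m\to0$ of BCM's Theorem 5.3(i). Unlike that theorem, ours excludes node factors and an intercept.

## 6. An example

The limits above are logarithmic and need not be accurate in small samples. One limiting case shows how large the first induced factors can be.

Let $r=2$ and $\eta\equiv1$. For each node, let the two factors be uniform on complementary halves of the other nodes. Then $N^{-1}\sum_j\bar F_{ij,t}\bar F_{ij,t}'$ is a fixed multiple of $I_2$, and the population share of variance explained by factor $j$ is $\lambda_j/\sum_l\lambda_l$.

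Let $f=g$ be Gaussian with variance tending to infinity. In quantile coordinates $v,v'\in[0,1]$, the kernel $\int p(x-z)'p(x'-z)g(z)\,dz$ converges boundedly to $1-|v-v'|$, which has trace one. Its eigenfunctions satisfy
$$\lambda\varphi''=-2\varphi,\qquad\varphi'(0)=-\varphi'(1)=\varphi(0)+\varphi(1).$$
The eigenvalues are therefore $2/((2j-1)\pi)^2$ and $1/(2\theta_j^2)$, where the $\theta_j$ are the positive roots of $\theta\tan\theta=1$. The leading shares are
$$0.68,\quad0.20,\quad0.04,\quad0.02,\quad0.01.$$

Factors created by normalization thus carry about 12% of the variance. For comparison, each of factors three to six in BCM's application explains 2–3%. The example is extreme and does not show that those factors are induced, but it shows that their size alone does not rule this out.

## 7. Conclusions

Row normalization turns $r$ network factors into infinitely many when nodes are specialized. The induced factors describe the original types of links with node-specific intensities, so they should not be read as new types of links. They are nevertheless needed to fit the dynamics. For interpretation, factors should be counted in the flows or by $\widehat r$. For fitting the FNAR, the appropriate number is $\widehat J\approx\kappa(\log T)^\gamma$.

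Three extensions remain open: the minimax loss when the errors contain node factors, the exact count when the profiles have bounded support, and a version of Proposition 3.2 with noise.

## Appendix A. Proofs of the main results

### A.1 Proof of Proposition 3.1

Choose strength vectors $s_1,\dots,s_K$ representing the profiles. No two are proportional. The columns of the matrix are the values at $u_1,\dots,u_m$ of functions that span
$$\mathcal S:=\Big\{u\mapsto\sum_{l=1}^K\frac{u'v_l}{u's_l}:\ v_l\in\mathbb R^r\Big\}.$$

Suppose that such a sum vanishes as a rational function. Multiplying by $u's_l$ and restricting to the hyperplane $u's_l=0$ shows that $u'v_l=0$ there. Hence $v_l=c_ls_l$, with $\sum_lc_l=0$. It follows that $\dim\mathcal S=Kr-(K-1)$.

Evaluation at suitable positive $u_1,\dots,u_m$ has rank $\min(m,\dim\mathcal S)$. The relevant minor is then a nonzero rational function of the loadings, so it is nonzero almost everywhere. ∎

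### A.2 Proof of Proposition 3.2

For $i\ne j$, let $\ell_{ij}(a):=\sum_ha_hG_{h,ij}$, and write $\sim$ for proportionality of linear forms. By symmetry, $\mathcal W_{ijk}/\mathcal W_{jik}$ is the ratio of the row totals of $j$ and $i$. This ratio varies with $k$, so $\ell_{ij}\not\sim\ell_{ji}$.

Symmetry also gives Kolmogorov's cycle identity (see Pistone and Rogantin, 2013),
$$\ell_{ij}\ell_{jl}\ell_{li}=\ell_{ji}\ell_{lj}\ell_{il},$$
at every $a_k$, and hence identically. Unique factorization matches the forms on the two sides, and no form is matched with its reverse. So each triangle has one of two types. Either the forms with the same first index are proportional (row type), or those with the same second index are (column type).

Suppose that $\{i,j,l\}$ has row type and $\{i,j,n\}$ has column type, with $l\neq n$. If $\{i,l,n\}$ has row type, then
$$\ell_{jn}\sim\ell_{in}\sim\ell_{il}\sim\ell_{ij}\sim\ell_{nj}.$$
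If it has column type, then
$$\ell_{lj}\sim\ell_{li}\sim\ell_{ni}\sim\ell_{ji}\sim\ell_{jl}.$$
Both are impossible. Triangles sharing an edge therefore have the same type, and so all triangles do.

Under row type, ratios within each row do not depend on $k$. As rows sum to $N$, all layers coincide, which is a contradiction. Under column type, $W_k=W_1\operatorname{diag}(v_k)$, where $v_k$ differs from the vector of ones $\iota$ for some $k$. The row sums give $W_1(v_k-\iota)=0$. ∎

### A.3 Proof of Proposition 5.1

Let $n(s;A)$ be the number of singular values of $A$ above $s$. We repeatedly use
$$n(s+s';A+A')\le n(s;A)+n(s';A').\tag{A.1}$$
Put $\tau=e^{-L}$ and $R:=L^{1/a}$, so that $(LR)^d=L^\gamma$. For bounded $Q,Q'\subset\mathbb R^d$, let $\mathcal P_{Q,Q'}:L^2(RQ';\mathbb C^r)\to L^2(RQ)$ have kernel $p(x-z)'$ with respect to Lebesgue measure. Set
$$\omega:=\binom{2d}d\frac1{d!\,(2\pi)^{2d}}.$$

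We have $\mathcal N(e^{-L})=n(e^{-L/2};\mathcal A)$, where $\mathcal A$ has Lebesgue kernel $\sqrt{f(x)}\,p(x-z)'\sqrt{g(z)}$. By Assumption 1(ii), $f$ is bounded and $-L^{-1}\log f(Rx)\to V_f(x)$ uniformly on bounded sets. The same holds for $g$.

Choose a cube $K$ outside which $V_f,V_g\ge3$. Both densities have mass $O(e^{-2L})$ outside $RK$. The part of $\mathcal A$ outside $RK\times RK$ therefore has Hilbert–Schmidt norm $O(e^{-L})$.

Partition $K$ into finitely many small cubes, and take a closed cube $Q_l$ in the interior of each. The remainder $K_0$ is a finite union of rectangles. Let $\mathcal D$ be the direct sum of the blocks of $\mathcal A$ on $RQ_l\times RQ_l$. Then $\mathcal A-\mathcal D$ consists of the outer part, the blocks on $RQ_l\times RQ_{l'}$ with $l\ne l'$, and the blocks with $x$ or $z$ in $RK_0$. Lemma B.1(i) with $\beta=2$, Lemma B.2 and (A.1) give
$$\limsup_{L\to\infty}L^{-\gamma}\,n(e^{-3L/4};\mathcal A-\mathcal D)\le C|K_0|,$$
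where $C$ depends only on $r$.

Let $\underline V_l:=\min_{Q_l}V_f+\min_{Q_l}V_g$, and define $\overline V_l$ with maxima. The singular values of the $l$-th block lie between $e^{-\overline V_lL/2-o(L)}$ and $e^{-\underline V_lL/2+o(L)}$ times those of $\mathcal P_{Q_l,Q_l}$. By Lemma B.1 and (A.1), all limit points of $L^{-\gamma}\mathcal N(e^{-L})$ lie between
$$\omega\sum_l|Q_l|(1-\overline V_l)_+^d-C|K_0|\quad\text{and}\quad\omega\sum_l|Q_l|(1-\underline V_l)_+^d+C|K_0|.$$
For blocks with $\underline V_l\ge1$, this uses Lemma B.1(i) with arbitrarily small $\beta$.

Let $|K_0|$ and the mesh tend to zero. With $V:=V_f+V_g$, the limit is $\omega\int(1-V)_+^d$. Homogeneity gives $|\{V\le s\}|=s^{d/a}|\{V\le1\}|$, and hence
$$\int(1-V)_+^d=\frac{d!}{\Gamma(1+\gamma)}\int e^{-V}.$$
The limit is therefore $\kappa$. ∎

### A.4 Proof of Theorem 5.1

Let $\mathbb W$ and $\bar{\mathbb W}$ be the $m\times N^2T$ matrices of weights (1.1) and (3.2), divided by $\sqrt{mN^2T}$. Let $\Pi$ be the $m\times rNT$ matrix with entries $(mNT)^{-1/2}p_h(x_k-z_{it})$. By (3.2) and Assumption 2, $c\,\Pi\Pi'\preceq\bar{\mathbb W}\bar{\mathbb W}'\preceq C\,\Pi\Pi'$ with high probability. For $\tau$ as in part (ii), Lemma B.3(i) gives, uniformly in $j$,
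$$c\,\sigma_j(\Pi)-o_p(\sqrt\tau)\le\widehat\lambda_j^{1/2}\le C\sigma_j(\Pi)+o_p(\sqrt\tau).\tag{A.2}$$

Consider the singular value expansion $p(x-z)=\sum_j\sqrt{\lambda_j}\,\varphi_j(x)\psi_j(z)$. Its first $J$ terms give the matrix
$$\Pi_J=\Phi\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_J})\Psi',$$
where $\Phi$ contains the $m^{-1/2}\varphi_j(x_k)$ and $\Psi$ contains the $(NT)^{-1/2}\psi_j(z_{it})$. If $J=\mathcal N(s)$, Proposition 5.1 yields
$$\mathbb E\|\Pi-\Pi_J\|_F^2=\sum_{j>J}\lambda_j\le\int_0^s\mathcal N(v)\,dv=O\big(s(\log1/s)^\gamma\big).\tag{A.3}$$

Fix $\delta\in(0,1/2)$. Taking $s=\tau^{1+\delta}$ gives $\sigma_{J+1}^2(\Pi)=o_p(\tau)$. By (A.2), $\widehat{\mathcal N}(\tau)\le\mathcal N(\tau^{1+\delta})$ with high probability.

For the lower bound, take $s=\tau^{1-\delta}$. Since $\|p\|\le1$, Bessel's inequality gives $\sum_j\lambda_j\varphi_j^2\le1$ and $\sum_j\lambda_j\|\psi_j\|^2\le1$ almost everywhere. Therefore
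$$\mathbb E\|\Phi'\Phi-I_J\|_F^2\le\frac1m\mathbb E\Big(\sum_{j\le J}\varphi_j^2\Big)^2\le\frac J{m\lambda_J}\le\frac{J\tau^\delta}{m\tau}\to0.$$
The same argument at each $t$, followed by Jensen's inequality over $t$, gives $\mathbb E\|\Psi'\Psi-I_J\|_F^2\le J/(N\lambda_J)\to0$.

With high probability, then, $\sigma_j(\Pi_J)\ge\sqrt{\lambda_j}/2$ for all $j\le J$. By (A.2) and (A.3), with high probability,
$$\widehat\lambda_j\ge c\lambda_j>\tau\qquad\text{for all }j\le\mathcal N(\tau^{1-2\delta}).$$
Part (ii) follows from Proposition 5.1 as $\delta\to0$. For part (i), take $\tau=\min(m,N)^{-1/2}$. ∎

### A.5 Proof of Theorem 5.2

By (3.2), the noise-free version $\bar{\mathbb W}_{it}$ of $\mathbb W_{it}$ has rank at most $r$. Lemma B.3(ii) then gives $\widetilde\lambda_{r+1}=o_p(\tau)$.

Let $\widehat\Sigma(z):=m^{-1}\sum_kp(x_k-z)p(x_k-z)'$, with expectation $\Sigma(z)$. By Assumption 2,
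$$\sigma_r^2(\bar{\mathbb W}_{it})\ge c\,\sigma_r(\widehat\Sigma(z_{it})).$$
We have $\mathbb E\|\widehat\Sigma(z)-\Sigma(z)\|\le m^{-1/2}$ for every $z$. Also, $\Sigma(z)$ is positive definite, because $f>0$ and $p$ maps onto the open simplex.

The average of $\sigma_r(\Sigma(z_{it}))$ over $i,t$ has a fixed positive mean and variance at most $1/N$. Using Lemma B.3(ii) again, $\widetilde\lambda_r\ge c$ with high probability. ∎

### A.6 Proof of Theorem 5.3

Theorem 5.1 gives $\widehat J/J^*\overset p\to1$. We condition on networks satisfying Lemma B.3(iii) and the conclusions of Theorem 5.1 at the thresholds used below. All estimates are uniform in $b\in\mathcal B$.

Let $Z$ be the $NT\times m$ matrix such that $Zv$ stacks the vectors $A_t(v)y_t$. Put $\widehat V_J:=(\widehat v_1,\dots,\widehat v_J)$ and $Z_J:=Z\widehat V_J$. Since $T\widehat\lambda_{\widehat J}>\log T$ and $\log\widehat J=O(\log\log T)$, Lemma B.4(ii) applies with $J=\widehat J$. Together with Lemma B.4(i), it shows that, with high probability,
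$$\|Zv\|^2\ge\tfrac12mT\,v'\widehat\Gamma v\qquad\text{for all }v\in\operatorname{span}(\widehat V_{\widehat J}).\tag{A.4}$$

*Part (i).* Write $J=\widehat J$. Let $P$ project onto the columns of $Z_J$, and let $\epsilon$ stack $\epsilon_2,\dots,\epsilon_{T+1}$. Then
$$\mathcal L(\widehat b_J,b)=\|(I-P)Zb\|^2+\|P\epsilon\|^2.$$
The first term is at most $\|Z(I-\widehat V_J\widehat V_J')b\|^2$. By Lemma B.4(i), its mean is at most $CB^2T\widehat\lambda_{J+1}\le C\log T$. This is $o(J^*)$, because $\gamma>1$.

With $Y$ as in Lemma B.4, the second term is $\epsilon'Y(Y'Y)^{-1}Y'\epsilon$. The $t$-th block of $Y$ depends only on $y_t$, so
$$\mathbb E\exp\big(\theta'Y'\epsilon-\tfrac12\|Y\theta\|^2\big)=1\qquad\text{for all }\theta\in\mathbb R^J.$$
Following the method of mixtures (see Abbasi-Yadkori, Pál and Szepesvári, 2011), integrate over a centered Gaussian $\theta$ with covariance $\alpha I_J$, for fixed $\alpha>0$. Markov's inequality shows that, with probability at least $1-e^{-\sqrt J}$,
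$$\alpha\,\epsilon'Y(I+\alpha Y'Y)^{-1}Y'\epsilon\le\log\det(I+\alpha Y'Y)+2\sqrt J\le\alpha\operatorname{tr}(Y'Y)+2\sqrt J.$$
Since $\|Y'Y-I\|=o_p(1)$, we obtain $\|P\epsilon\|^2\le(1+\alpha+o_p(1))J$. Choose $\alpha<\delta$.

*Part (ii).* Let $J:=\widehat{\mathcal N}(T^{-1}(\log T)^{2\gamma+1})$, so that $J\le\widehat J$ and $J/J^*\to1$. Draw $b=\widehat V_J\theta$, where $\theta$ is centered Gaussian with covariance $\alpha I_J$ and $\alpha:=m^{-1}(\log T)^{-2\gamma}$. Then $\mathbb E[m\|b\|^2]\to0$, so $b\in\mathcal B$ with high probability.

The log-likelihood is quadratic in $\theta$, so the posterior is Gaussian with covariance $(Z_J'Z_J+\alpha^{-1}I)^{-1}$. Let $\mu_1,\dots,\mu_J$ be the eigenvalues of $Z_J'Z_J$. By (A.4), $\min_j\alpha\mu_j\ge\frac12\log T$ with high probability. The posterior covariance of $Zb$ then has $J$ nonzero eigenvalues $\alpha\mu_j/(1+\alpha\mu_j)$, which tend to one uniformly.

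By Anderson (1955), among balls of a given radius, a Gaussian law gives the largest mass to the one centered at its mean. For any estimator, the posterior probability of $\|Z\widetilde b-Zb\|^2\le(1-\delta)J^*$ is thus at most
$$P\{(1-o(1))\chi_J^2\le(1-\delta)J^*\}\to0.$$
Averaging over the data and discarding the event $b\notin\mathcal B$ proves the claim.

*Part (iii).* Take $b=Bm^{-1/2}\widehat v_{J+1}$. Since $J+1\le\widehat J$, (A.4) gives
$$\mathcal L(\widehat b_J,b)\ge\tfrac12B^2T\widehat\lambda_{J+1}.$$
Choose $\delta'\in(0,1/2)$ with $(1-2\delta')^\gamma>1-\delta$. Theorem 5.1(ii) gives $\widehat\lambda_{J+1}>T^{-1+2\delta'}$. For fixed $J$, use Theorem 5.1(i). ∎

## Appendix B. Auxiliary lemmata

Lemmata B.1 and B.2 use the notation of Section A.3. Rectangles are closed, axis-parallel and fixed as $L\to\infty$. Put $\nu:=\lceil L/\log L\rceil$, and call a quantity *negligible* if it is $O(e^{-CL})$ for every $C$. Powers of $L$ and $(\log L)^{C\nu}$ are $e^{o(L)}$, while $e^{-c\nu R}$ is negligible.

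**Lemma B.1.** *Let $Q$ be a rectangle, $Q'$ a bounded measurable set, and $\beta>0$. Then:*

*(i) $\limsup L^{-\gamma}n(e^{-\beta L/2};\mathcal P_{Q,Q'})\le\omega|Q|\beta^d$, and the same bound multiplied by $r$ holds for $\mathcal P_{Q',Q}$;*

*(ii) $\liminf L^{-\gamma}n(e^{-\beta L/2};\mathcal P_{Q,Q})\ge\omega|Q|\beta^d$.*

*Proof.* For $\xi\in\mathbb R^d$, put
$$\xi_r:=-\sum_{h\le d}\xi_h,\qquad H(\xi):=\frac\pi2\sum_{h=1}^r|\xi_h|,\qquad e_\xi(x):=e^{\mathrm i\xi'x}.$$
We have $H(\xi)\le\pi$ exactly when the positive parts of $\xi_1,\dots,\xi_d$ sum to at most one, and so do the negative parts. This set has volume
$$\sum_{j=0}^d\binom dj\frac1{j!\,(d-j)!}=\frac1{d!}\binom{2d}d.$$
If $\Lambda_Q$ is the frequency lattice of Fourier series on $RQ$, it follows that
$$\#\{\xi\in\Lambda_Q:H(\xi)\le\beta L/2\}\sim\omega|Q|\beta^dL^\gamma.\tag{B.1}$$

Take concentric rectangles $Q_0,Q_1,Q_2$, each in the interior of the next. Let $\chi$ be the indicator of $RQ_1$ convolved with the centered Gaussian density of covariance $\nu^{-1}I_d$. It is entire, and for real $x,v$,
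$$|\chi(x+\mathrm iv)|\le e^{\nu\|v\|^2/2}\chi(x),\qquad\chi(x)\le Ce^{-\nu\operatorname{dist}(x,RQ_1)^2/4}.$$
Moreover, $1-\chi$ is negligible within distance $cR$ of $RQ_0$.

*Part (i).* Take $Q_0=Q$ and $\beta'>\beta$. Consider the convex set of $v\in\mathbb R^d$ for which $v_1,\dots,v_d,0$ lie in an interval of length $\pi(1-1/L)$. For such $v$ and real $w$,
$$\Big|\sum_{l=1}^re^{w_l+\mathrm iv_l}\Big|\ge\sin\Big(\frac\pi{2L}\Big)\sum_{l=1}^re^{w_l},$$
so $|p_h(w+\mathrm iv)|\le L$. The maximum of $\xi'v$ on this set is $(1-1/L)H(\xi)$.

Let $G(x):=\chi(x)p_h(x-z)$ and $\widehat G(\xi):=\int Ge_{-\xi}$. Shifting the contour gives, uniformly in $z$ and $\xi$,
$$|\widehat G(\xi)|\le e^{o(L)-(1-1/L)H(\xi)}.$$
By Poisson summation, the periodization of $G$ with period cell $RQ_2$ is
$$|RQ_2|^{-1}\sum_{\xi\in\Lambda_{Q_2}}\widehat G(\xi)e_\xi.$$
On $RQ$, it differs negligibly from $p_h(\cdot-z)$. The terms with $H(\xi)>\beta'L/2$ sum to at most $e^{-\beta'L/2+o(L)}$.

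The remaining exponentials do not depend on $h$ or $z$, and the domains have volume polynomial in $L$. By (B.1), $\mathcal P_{Q,Q'}$ is therefore within $e^{-\beta'L/2+o(L)}$ of an operator of rank at most $(1+o(1))\omega|Q_2|\beta'^dL^\gamma$. Let $\beta'\downarrow\beta$ and $Q_2\downarrow Q$. For $\mathcal P_{Q',Q}$, apply the argument in the variable $z$ to each of the $r$ components.

*Part (ii).* Take $Q_2=Q$ and $0<\beta'<\beta$. We construct approximate preimages of the exponentials. Let
$$q(w):=\prod_{h=1}^rp_h(w)^\nu\le e^{-\nu\|w\|_\infty}.$$
The map $w\mapsto(p_1,\dots,p_d)$ has Jacobian $\prod_{h=1}^rp_h$, so Dirichlet's integral gives
$$\widehat q(\xi)=\frac{\prod_{h=1}^r\Gamma(\nu-\mathrm i\xi_h)}{\Gamma(r\nu)}.\tag{B.2}$$
For real $s$, we have $|\Gamma(\nu-\mathrm is)|\ge(\nu-1)!\,|\Gamma(1-\mathrm is)|$ and $|\Gamma(1-\mathrm is)|^2=\pi s/\sinh(\pi s)\ge e^{-\pi|s|}$. Also, $\Gamma(r\nu)\le r^{r\nu}(\nu!)^r$. Hence
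$$|\widehat q(\xi)|\ge e^{-H(\xi)-o(L)}.\tag{B.3}$$

Put $\partial_r:=-\sum_{h\le d}\partial_h$. Then $q=\mathsf Dp_r$, where
$$\mathsf D:=\frac{(-1)^d}{(r\nu-1)!}\,\partial_1\cdots\partial_d\prod_{h=1}^r\prod_{j=1}^{\nu-1}(j-\partial_h).$$
For $\nu=1$, this follows by differentiation. The general case then follows by comparing the Fourier transforms (B.2) for $\nu$ and for $1$.

For $\xi\in\Lambda_{Q_0}$ with $H(\xi)\le\beta'L/2$, define $\phi_\xi:=\mathsf D(\chi e_\xi)/\widehat q(\xi)$. Integration by parts gives
$$p_r*\phi_\xi=\frac{q*(\chi e_\xi)}{\widehat q(\xi)}=e_\xi-\frac{q*((1-\chi)e_\xi)}{\widehat q(\xi)}.$$
The last term is negligible on $RQ_0$, by (B.3) and the bounds on $q$ and $1-\chi$.

To bound $\phi_\xi$, apply Cauchy's estimates on a polydisc of radius $1/\log L$. A derivative of order $j<r\nu$ is at most $(r\nu\log L)^j$ times the supremum on the polydisc. As $\mathsf D$ has $r\nu-1$ first-order factors, the corresponding multiplier for $\mathsf D$ is at most
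$$\frac{(C\nu\log L)^{r\nu-1}}{(r\nu-1)!}=e^{o(L)}.$$
On the polydisc, $|e_\xi|\le e^{CL/\log L}$. Therefore
$$|\phi_\xi(x)|\le e^{\beta'L/2+o(L)}\sup_{\|x'-x\|_\infty\le1}\chi(x').$$
In particular, setting $\phi_\xi$ to zero outside $RQ$ changes $p_r*\phi_\xi$ negligibly.

Let $S$ map a coefficient vector $v=(v_\xi)$ to $(0,\dots,0,\sum_\xi v_\xi\phi_\xi)$, restricted to $RQ$. The number of frequencies is polynomial in $L$, so $\|S\|\le e^{\beta'L/2+o(L)}$. The $e_\xi$ are orthogonal on $RQ_0$, so $\|\mathcal P_{Q,Q}Sv\|\ge\|v\|$ for large $L$.

Thus $\mathcal P_{Q,Q}$ has at least as many singular values of size $1/\|S\|$ or more as there are frequencies, and $1/\|S\|>e^{-\beta L/2}$. Apply (B.1), and let $\beta'\uparrow\beta$ and $Q_0\uparrow Q$. ∎

**Lemma B.2.** *If $Q,Q'$ are disjoint rectangles, then $n(e^{-L};\mathcal P_{Q,Q'})=O(L^\gamma/R)$.*

*Proof.* The rectangles are separated in some coordinate. Hence there are $\delta>0$ and distinct $l,l'\le r$ such that $w=x-z$ satisfies $w_l-w_{l'}\le-2\delta R$ throughout $RQ\times RQ'$.

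Use the $d$ coordinates $\zeta_h:=w_h-w_{l'}$, $h\ne l'$, and put $\zeta_{l'}=0$. Around any such $w$, consider the polydisc of radius $\delta R$ in $\zeta_l$ and radius one in the other coordinates. On it, with $\Sigma:=\sum_{h\ne l}|e^{\zeta_h}|\ge1$,
$$\Big|\sum_{h=1}^re^{\zeta_h}\Big|\ge\Sigma\cos1-e^{-\delta R}\ge\Sigma/2$$
for large $L$. Each $p_h$ is therefore holomorphic and bounded by 2 there.

On the polydisc with half these radii, the Taylor polynomial of degree below $J$ in each variable has error at most $C2^{-J}$. The set $RQ$ is covered by $O(R^{d-1})$ such half polydiscs with centers in $RQ$. Taking $J$ to be a large multiple of $L$ gives a piecewise polynomial approximation in $x$, with operator error below $e^{-L}$ and rank $O(R^{d-1}L^d)$. ∎

**Lemma B.3.** *Under Assumptions 2 and 3:*

*(i) $\|\mathbb W-\bar{\mathbb W}\|^2=O_p(m^{-1}+N^{-1})$;*

*(ii) $(NT)^{-1}\sum_{i,t}\|\mathbb W_{it}-\bar{\mathbb W}_{it}\|^2=O_p(m^{-1}+N^{-1/2})$;*

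*(iii) $\max_{i,k,t}N^{-1}\sum_j\mathcal W_{ijk,t}^2\le C$ with high probability.*

*Proof.* Condition on loadings and factors satisfying Assumption 2. Then $N^{-1}\sum_j\bar{\mathcal W}_{ijk,t}^4\le C$. Put $\mathcal E:=(\eta-1)\bar{\mathcal W}$ and $\bar{\mathcal E}_{ik,t}:=N^{-1}\sum_j\mathcal E_{ijk,t}$, so that, entrywise,
$$\mathcal W=\frac{\bar{\mathcal W}+\mathcal E}{1+\bar{\mathcal E}}.$$

We have $\mathbb E\bar{\mathcal E}^2\le C/N$, and Hoeffding's inequality gives $P(|\bar{\mathcal E}|>1/2)\le2e^{-cN}$. By a union bound, with high probability, all entries satisfy
$$\mathcal W\le C\bar{\mathcal W},\qquad|\mathcal W-\bar{\mathcal W}-\mathcal E|\le C\bar{\mathcal W}|\bar{\mathcal E}|.$$
The first inequality proves (iii). By the second, $\mathcal W-\bar{\mathcal W}-\mathcal E$ contributes $O_p(1/N)$ to (i) and (ii), even in Frobenius norm.

It remains to bound the contribution of $\mathcal E$. For a set of nodes $I$ and a given $t$, let $\Omega$ be the $m\times m$ matrix with entries
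$$\Omega_{kl}:=\frac1{mN|I|}\sum_{i\in I}\sum_j\mathcal E_{ijk,t}\mathcal E_{ijl,t}.$$
Its diagonal entries are at most $C/m$. Its other entries have mean zero and variance at most $C/(m^2N|I|)$. Bounding the off-diagonal part in Frobenius norm gives
$$\mathbb E\|\Omega\|\le C/m+C(N|I|)^{-1/2}.$$
For (i), take $I=\{1,\dots,N\}$ and average over $t$. For (ii), take $I=\{i\}$ and average over $i,t$. ∎

**Lemma B.4.** *Let Assumption 4 hold, and condition on networks satisfying the bound in Lemma B.3(iii). Uniformly in $b\in\mathcal B$:*

*(i) $mT\,\widehat\Gamma\preceq\mathbb E[Z'Z]\preceq CmT\,\widehat\Gamma$;*

*(ii) if $\log^2(2J)/(T\widehat\lambda_J)\to0$, then $\mathbb E\|Y'Y-I_J\|\to0$, where $Y:=Z_JG^{-1/2}$ and $G:=\mathbb E[Z_J'Z_J]$.*

*Proof.* Put $M_t:=\rho I+A_t(b)$. Its absolute row sums are at most $\vartheta:=|\rho|+B<1$. Also, $\|A_t(b)v\|_\infty\le CN^{-1/2}\|v\|$. The identity
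$$M_{t+n}\cdots M_{t+1}=\rho^nI+\sum_{l=1}^n\rho^{l-1}M_{t+n}\cdots M_{t+l+1}A_{t+l}(b)$$
therefore bounds the spectral norm of the product by $\vartheta^n+Cn\vartheta^{n-1}$. These bounds are summable, so the stacked Gaussian vector $(y_1',\dots,y_T')'$ has covariance at most $CI$. Moreover, $\operatorname{Var}(y_t)\succeq I_N$ and $\sum_t\|A_t(v)\|_F^2=mT\,v'\widehat\Gamma v$. This proves (i).

For (ii), the $t$-th block of $Y$ satisfies $Y_tv=D_t(v)y_t$, where $D_t(v):=A_t(\widehat V_JG^{-1/2}v)$. Define $K_t\succeq0$ by $v'K_tv=\|D_t(v)\|_F^2$. By (i), $\sum_tK_t\preceq I_J$ and $\|G^{-1}\|\le1/(mT\widehat\lambda_J)$. Since $\sum_k\|W_{k,t}/N\|_F^2\le Cm$, both $\operatorname{tr}K_t$ and $\mathbb E\|Y_t\|_F^2$ are at most $\ell:=C/(T\widehat\lambda_J)$.

Let $\widetilde Y$ be an independent copy of $Y$. The matrices $(Y\pm\widetilde Y)/\sqrt2$ are again independent copies, so
$$\Delta:=\mathbb E\|Y'Y-I\|\le\mathbb E\|Y'Y-\widetilde Y'\widetilde Y\|\le2\,\mathbb E\|S\|,\qquad S:=\widetilde Y'Y.$$
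Given $\widetilde Y$, the matrix $S$ is centered Gaussian, and
$$\operatorname{Var}(w'Sv\mid\widetilde Y)\le C\sum_t(v'K_tv)\|\widetilde Y_tw\|^2.$$
Summing over an orthonormal basis in $v$ or in $w$ gives
$$\|\mathbb E[SS'\mid\widetilde Y]\|\le C\ell\|\widetilde Y\|^2,\qquad\|\mathbb E[S'S\mid\widetilde Y]\|\le C\Big\|\sum_t\|\widetilde Y_t\|_F^2K_t\Big\|.\tag{B.4}$$

The first bound has mean at most $C\ell(1+\Delta)$. For the second, $\|\widetilde Y_t\|_F^2$ is a nonnegative Gaussian quadratic form with mean at most $\ell$. Jensen's inequality gives $\mathbb E\exp(\|\widetilde Y_t\|_F^2/(4\ell))\le\sqrt2$, and hence
$$\mathbb E\big(\|\widetilde Y_t\|_F^2-4\ell\log(2J)\big)_+\le3\ell/J.$$
Since $\sum_tK_t\preceq I_J$ and $\sum_t\operatorname{tr}K_t\le J$, the second bound in (B.4) has mean at most $C\ell\log(2J)$.

Finally, by Tropp (2015, Theorem 4.1.1), any centered Gaussian $J\times J$ matrix $S$ satisfies
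$$(\mathbb E\|S\|)^2\le2\log(2J)\max\{\|\mathbb ESS'\|,\|\mathbb ES'S\|\}.$$
Applying this conditionally on $\widetilde Y$ yields $\Delta^2\le C\ell\log(2J)\,(\Delta+\log(2J))$. Hence $\Delta\to0$. ∎
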